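# The Asymptotic Non-Equivalence of Bayesian and Principal Component Regression with Many Predictors

Claude

*Autonomous unpublished manuscript*

**Keywords:** Factor models; Bayesian shrinkage; Ridge regression; Posterior contraction; Marginal likelihood

## Abstract

Bayesian regression with a Gaussian likelihood is studied when $n$ predictors with a factor structure are observed over $T$ periods. Three lower bounds are proved. They hold for every fixed prior that is symmetric in the signs of the coefficients, and for every other fixed prior under almost all sign conventions for the predictors. First, under a condition on sample covariances, and unless the posterior error variance collapses to zero, the posterior cannot contract in forecast error faster than $n^{-1/2}+T^{-1/3}$. The principal component rate is $n^{-1/2}+T^{-1/2}$. Second, in a Gaussian strong-factor model with independent errors and $\sqrt T\ll n=O(T)$, the loss in log marginal likelihood is at least of order $(T^2/n)^{1/3}$. Third, in the same setting, tuning by marginal likelihood over a family that is not too large and gives enough weight to normal priors yields point forecasts no more accurate than $(nT)^{-1/6}$. In the Gaussian model each bound is attained by a ridge prior. For $n\ge\sqrt T$, all three are avoided by making the prior covariance proportional to the sample covariance of the predictors.

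## 1. Introduction

De Mol, Giannone and Reichlin (2024), building on their 2008 paper, compare ridge regression with the principal component (PC) regression of Stock and Watson (2002). Under strong factors they obtain the rate $n^{-1/2}+T^{-1/2}$ for both, with ridge parameter $\lambda=n/\sqrt T$. Since ridge is a posterior mean, they read this as a foundation for Bayesian regression in large dimension. They leave open how to choose $\lambda$ from the data. Related work includes Bunea et al. (2022), He (2023), Boot and Keijsers (2025) and Carriero et al. (2026). Its theory concerns point forecasts from particular estimators.

A Bayesian forecaster does more than compute a posterior mean at a prescribed $\lambda$. She reports credible intervals, issues density forecasts, and lets the marginal likelihood set the amount of shrinkage (Giannone et al., 2015, 2021). We ask whether *any* prior makes these operations as accurate as PC regression. With sufficiently many predictors the answer is no, unless the prior is told how the predictors comove.

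Our bounds cover the normal, Laplace, horseshoe and spike-and-slab priors, with arbitrary hyperpriors. They also cover every other fixed prior, for all but a vanishing fraction of the $2^n$ ways of signing the predictors.

Theorem 1 shows that the posterior cannot contract faster than $n^{-1/2}+T^{-1/3}$, as long as its error variance stays away from zero. Apart from a nondegenerate factor model, it requires only entrywise accuracy of the sample covariances. In the Gaussian model, credible intervals that cover the optimal forecast therefore have length at least of order $T^{-1/3}$. The PC intervals of Bai and Ng (2006) have length of order $n^{-1/2}+T^{-1/2}$.

The other results assume Gaussian, possibly serially dependent predictors, strong factors, independent errors and $\sqrt T\ll n=O(T)$. Theorem 2 shows that every fixed prior loses at least order $(T^2/n)^{1/3}$ in cumulated log score against the infeasible optimal forecast. Theorem 3 shows that a prior with a high marginal likelihood must have an inaccurate posterior mean. Hence the standard Bayesian answer to the tuning question destroys the equivalence even for point forecasts. When $n$ is proportional to $T$, their error is at least of order $T^{-1/3}$ instead of $T^{-1/2}$.

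The exponent $1/3$ has a simple explanation. A coefficient vector with forecast error $\varepsilon$ has norm $O(\varepsilon)$, yet its inner product with the loadings is of order one. A prior that does not know the loadings gives such vectors probability at most $e^{-c/\varepsilon^2}$. Weakening the inner product by a fraction $\varepsilon$ gains about $1/\varepsilon$ in log prior mass and costs about $T\varepsilon^2$ in log likelihood. The gain dominates when $\varepsilon\ll T^{-1/3}$. Section 3 turns this into a proof for arbitrary priors.

Several earlier ideas are related. For particular priors in other models, Freedman (1999) and Castillo et al. (2015) show that a posterior can behave differently from its centre. Wahba (1985) and Szabó et al. (2013) show that the marginal likelihood can choose a suboptimal scale, and van Erven et al. (2012) explain a similar delay in model selection. Robins and Ritov (1997) show, in a missing-data problem, that ignoring the design mechanism can be costly. Priors that depend on the predictors were proposed by West (2003), Krishna et al. (2009) and Hahn et al. (2013). To our knowledge, lower bounds over all priors were not available for regression on a factor panel. Our proofs use exchangeable pairs (Stein, 1986), the prior-mass and testing arguments of Ghosal et al. (2000) and Castillo (2008), and a test of the type studied by Ingster et al. (2010).

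### Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $x_+=\max(x,0)$. Limits are taken as $n,T\to\infty$. The positive constants $c,C$ may change from line to line. They never depend on $n$, $T$ or the prior.

## 2. General Setting

The data follow the factor model

$$X_t=\Lambda F_t+\xi_t,\qquad y_{t+h}=f_t+u_{t+h},\qquad f_t=\gamma'F_t, \tag{1}$$

where $X_t\in\mathbb R^n$ and $F_t\in\mathbb R^r$. The number $r$, the vector $\gamma\neq0$ and the variance $\sigma_0^2>0$ of $u_{t+h}$ are fixed.

**Assumption 1.** The variables $F_t$, $\xi_t$ and $u_{t+h}$ have mean zero and are mutually orthogonal. Moreover $E F_tF_t'=I$ and $E\xi_t\xi_t'=\Psi\ge c_0I$ for a constant $c_0\in(0,1]$. The target and each predictor have variance at most one.

We measure a coefficient vector $\theta$ by its root mean square distance $R(\theta)$ from the optimal forecast:

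$$R(\theta)^2=E(X_t'\theta-f_t)^2=\|\Lambda'\theta-\gamma\|^2+\theta'\Psi\theta\ \ge\ c_0\|\theta\|^2. \tag{2}$$

For an estimated $\theta$, this is the error on an independent draw of the predictors. Since $\|\Lambda\|^2\le n$, either $\|\Lambda'\theta-\gamma\|\ge\|\gamma\|/2$ or $\|\theta\|\ge\|\gamma\|/(2\sqrt n)$. Hence

$$R(\theta)\ge cn^{-1/2}\quad\text{for all }\theta. \tag{3}$$

Stack the observations $t=1,\dots,T$ in the matrices $X,F,\xi$ and the vectors $y,f,u$.

A prior concentrated at the best coefficient vector is of course accurate, so we must express that the prior does not know the loadings. Let $D$ be a diagonal matrix of independent uniform signs, independent of the data. The forecaster observes $(XD,y)$ and has a prior $\Pi$ on $\omega=(\beta,\sigma)$. Her coefficient $\beta$ corresponds to $\theta=D\beta$ in (1). Her posterior is

$$\mu_D(d\omega)\propto L(D\beta,\sigma)\,\Pi(d\omega),\qquad L(\theta,\sigma)=\sigma^{-T}e^{-Q(\theta)/(2\sigma^2)},\qquad Q(\theta)=\|y-X\theta\|^2 .$$

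We assume that it is well defined for each $D$. A statement that holds with probability tending to one then holds for all but a vanishing fraction of the sign conventions.

A prior is *fixed* if it is a probability measure that depends neither on the sample nor on $D$. It may depend on $n$, $T$ and the parameters of (1). A prior is *symmetric* if it is invariant under sign changes of the individual coefficients. For a symmetric prior, the posterior of $(\theta,\sigma)$ and the marginal likelihood do not depend on $D$. **For symmetric priors, all our results therefore hold with $D=I$, without any averaging.**

Theorem 1 uses the following condition.

**Assumption 2.** Let $\Delta$ be the largest absolute difference between a sample second moment of the entries of $(X_t',f_t,u_{t+h})$ and its expectation. Then $\Delta=o_p(T^{-1/3})$, and $\log n\le T$.

The remaining results use a Gaussian strong-factor model.

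**Assumption 3.** We have $\Lambda'\Lambda\ge c_0nI$ and $\Psi\le c_0^{-1}I$. The process $Z_t=(F_t',\xi_t'\Psi^{-1/2})'$ is stationary and Gaussian. Its spectral density, normalized to average to $I$, has eigenvalues in $[c_0,c_0^{-1}]$. The errors are i.i.d. $N(0,\sigma_0^2)$ and independent of $(Z_t)$.

Let $Z$ have rows $Z_t'$, and let $\alpha(\theta)$ stack $\Lambda'\theta-\gamma$ and $\Psi^{1/2}\theta$. Then

$$X\theta-f=Z\alpha(\theta),\qquad \|\alpha(\theta)\|=R(\theta). \tag{4}$$

We use two standard consequences of the Hanson–Wright inequality and of net arguments (Vershynin, 2018, Chapters 4 and 6). First, if $v\in\mathbb R^T$ is centred Gaussian, with entries of variance $\tau^2$ and covariance at most $\tau^2I/c_0$, then

$$P\{\|v\|^2\notin[T\tau^2/2,\,2T\tau^2]\}\le2e^{-cT}. \tag{5}$$

Second, under Assumption 3 the event

$$\mathcal G=\{TI/2\le F'F\le2TI,\ \ \|\xi\|^2\le C(n+T)\}$$

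has probability at least $1-Ce^{-cT}$. The same inequality and a union bound show that Assumptions 1 and 3 imply Assumption 2 when $\log n=o(T^{1/3})$.

Under Assumption 3, let $\ell(\theta,\sigma)$ be the ratio of the densities of $N(X\theta,\sigma^2I)$ and $N(f,\sigma_0^2I)$ at $y$. The *regret* of a prior is

$$\operatorname{Reg}(\Pi)=-\log\int\ell(D\beta,\sigma)\,\Pi(d\omega).$$

Minimizing regret is the same as maximizing marginal likelihood. For $h=1$ and a fixed prior, the regret also equals the cumulated log score of the infeasible forecasts $N(f_t,\sigma_0^2)$ minus that of the recursive Bayesian predictive densities.

## 3. Perturbation results for the posterior

In this section the data and the prior are held fixed, and only the signs are random. We assume that $y$ and all columns of $X$ have norm at most $2\sqrt T$. For $s>0$ and $0<\varepsilon\le1/4$, put

$$\Omega=\{\omega:\|\beta\|\le\varepsilon,\ \sigma^2\ge s\}.$$

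**Lemma 1.** *Let $\tilde D$ be a random sign matrix defined jointly with $D$. Let $\mathcal E$ be a set of triples $(\omega,D,\tilde D)$, and let $m(\omega,\tilde D)\ge0$. Suppose that, for all $\omega$ and $\tilde D$,*

$$P\{L(D\beta,\sigma)<m\mid\tilde D\}\le\eta,\qquad E[L(D\beta,\sigma)1_{\mathcal E}\mid\tilde D]\le p\,m. \tag{6}$$

*Then $E\,\mu_D\{\omega:(\omega,D,\tilde D)\in\mathcal E\}\le2\eta+2p$.*

**Proof.** We may assume $\eta<1$, so that $m\le\max_DL(D\beta,\sigma)$. Condition on $\tilde D$ and put $\bar m=\int m\,d\Pi<\infty$. If $\bar m=0$, the second inequality in (6) shows that $\mathcal E$ has posterior mass zero.

Otherwise, Markov's inequality gives $\int m1\{L<m\}\,d\Pi\le\bar m/2$ with probability at least $1-2\eta$. On that event $\int L\,d\Pi\ge\bar m/2$. The posterior mass of $\mathcal E$ is then at most $2\bar m^{-1}\int L1_{\mathcal E}\,d\Pi$, whose expectation is at most $2p$. □

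The first application limits how far a small coefficient vector can align itself with sampling errors.

**Lemma 2.** *Let $N$ be an $n\times n$ matrix with $\|N\|_\infty\le\Delta$, and let $\log n\le T$. With $C_1^2=4+9/s$,*

$$E\,\mu_D\{\omega\in\Omega:\|N\theta\|_\infty>C_1\Delta\varepsilon\sqrt T\}\le8\varepsilon^2+4e^{-T}.$$

**Proof.** Apply Lemma 1 with $\tilde D$ constant and $m=\sigma^{-T}e^{-9T/(2s)}1_\Omega$. On $\Omega$ we have $E\|XD\beta\|^2\le4T\varepsilon^2$. Thus $Q(\theta)\le9T$, and hence $L\ge m$, except with probability $\eta=4\varepsilon^2$.

By Hoeffding's inequality, $\|ND\beta\|_\infty$ exceeds the stated level with probability at most $2ne^{-C_1^2T/2}$. Since $L\le\sigma^{-T}$, we can take $p=2e^{-T}$. □

The second application is the main step. Define

$$S(\theta)=\big((y-X\theta)'X\theta\big)_+,\qquad J(\theta)=\|X'(y-X\theta)\|_\infty/T .$$

The quantity $S$ measures how strongly the likelihood resists a proportional shrinkage of $\theta$. The lemma says that the posterior cannot align a small $\theta$ with a given vector unless this resistance is large.

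**Lemma 3.** *There is $c_1=c_1(s)>0$ with the following property. Let $a\in\mathbb R^n$ satisfy $\|a\|_\infty^2T\varepsilon^3\le c_1$, let $\kappa>0$, and put*

$$A=\{\omega\in\Omega:\ a'\theta\ge1,\ \ S(\theta)\le3T\varepsilon\,a'\theta,\ \ J(\theta)\le\kappa\}.$$

*Then*

$$E\,\mu_D(A)\le C\Big(\varepsilon+\frac{\kappa^2}{\varepsilon}+\frac1{T\varepsilon^2}\Big). \tag{7}$$

**Proof.** Obtain $\tilde D$ from $D$ by reversing each sign independently with probability $\varepsilon/2$. Call the passage from $\theta=D\beta$ to $\tilde\theta=\tilde D\beta$ a *move*. Given $\theta$, the coordinates of $\tilde\theta$ are independent, with means $(1-\varepsilon)\theta_j$ and variances at most $2\varepsilon\theta_j^2$. The pair $(D,\tilde D)$ is exchangeable, so given $\tilde\theta$ the vector $\theta$ also results from a move.

*Step 1: the effect of one move on the likelihood.* Let $\|\theta\|\le\varepsilon$, $v=X\theta$ and $\zeta=X\tilde\theta-(1-\varepsilon)v$. We have $\|X'(y-(1-\varepsilon)v)\|_\infty\le T(J(\theta)+4\varepsilon)$, and therefore

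$$E\|\zeta\|^2\le8T\varepsilon^3,\qquad E\big[\zeta'(y-(1-\varepsilon)v)\big]^2\le2T^2\varepsilon^3(J(\theta)+4\varepsilon)^2 .$$

Call the move *regular* if $\|\zeta\|\le\varepsilon\sqrt T$ and $|\zeta'(y-(1-\varepsilon)v)|\le T\varepsilon^2$. It is irregular with probability at most

$$8\varepsilon+2(J(\theta)+4\varepsilon)^2/\varepsilon. \tag{8}$$

A regular move satisfies

$$Q(\tilde\theta)\le Q(\theta)+2\varepsilon S(\theta)+19T\varepsilon^2,\qquad S(\tilde\theta)\le S(\theta)+10T\varepsilon,\qquad J(\tilde\theta)\le J(\theta)+6\varepsilon. \tag{9}$$

For the first inequality, note that

$$Q((1-\varepsilon)\theta)-Q(\theta)=2\varepsilon(y-v)'v+\varepsilon^2\|v\|^2.$$

This is nonpositive if $\|v\|>2\|y\|$, and at most $2\varepsilon S(\theta)+16T\varepsilon^2$ otherwise. The terms involving $\zeta$ add at most $3T\varepsilon^2$.

For the second, the function $v\mapsto((y-v)'v)_+=(\|y\|^2/4-\|v-y/2\|^2)_+$ is $\|y\|$-Lipschitz and vanishes for $\|v\|\ge\|y\|$. It therefore increases by at most $\|y\|(\|\zeta\|+2\varepsilon\|y\|)$. The third inequality follows from $\|X'\zeta\|_\infty\le2T\varepsilon$.

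*Step 2: the effect of one move on the alignment.* Put $\nu=c_1/(T\varepsilon)$, so that $\sum_ja_j^2\beta_j^2\le\nu$ on $\Omega$. Define

$$G(\theta)=\sum_{j:\,|a_j\theta_j|\le2\nu}a_j\theta_j .$$

The set of indices does not depend on the signs. The omitted terms have total absolute value at most $1/2$. On $A$ we thus have $G(\theta)\ge a'\theta/2\ge1/2$ and $S(\theta)\le6T\varepsilon G(\theta)$.

Given $\theta$, the variable $\tilde G=G(\tilde\theta)$ has mean $(1-\varepsilon)G(\theta)$ and variance at most $2\varepsilon\nu$. For a move starting in $A$, Chebyshev's inequality gives

$$G(\theta)/2\le\tilde G\le G(\theta), \tag{10}$$

except with probability $8\nu/\varepsilon=8c_1/(T\varepsilon^2)$.

Seen from $\tilde\theta$, however, the event (10) is exponentially unlikely. Suppose $\tilde G\ge1/4$, and let $b_j=a_j\tilde\theta_j$ be the terms of $\tilde G$. The inequality $G(\theta)\ge\tilde G$ means that the reversed terms have a nonpositive sum. Take $z=1/(8\nu)$, so that $|zb_j|\le1/4$. The exponential Markov inequality gives

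$$
\begin{aligned}
P\{G(\theta)\ge\tilde G\mid\tilde D\}&\le\exp\Big(\frac\varepsilon2\sum_j(e^{-zb_j}-1)\Big)\\
&\le\exp\Big(\frac\varepsilon2(-z\tilde G+z^2\nu)\Big)\le\exp\Big(-\frac{T\varepsilon^2\tilde G}{32c_1}\Big).
\end{aligned}\tag{11}
$$

*Step 3: comparison.* Fix $c_1$ by $1/(32c_1)=4+180/s$, and put

$$\eta=8\varepsilon+2(\kappa+10\varepsilon)^2/\varepsilon+8c_1/(T\varepsilon^2).$$

If $\eta>1/2$, then (7) is trivial. Otherwise let $\mathcal E$ be the event that $\omega\in A$, the move from $\theta$ to $\tilde\theta$ is regular, and (10) holds. By Steps 1 and 2,

$$E\mu_D(A)\le2E\mu_D(\mathcal E).$$

By (9) and (10), on $\mathcal E$ the point $\tilde\theta$ belongs to

$$B=\{\tilde\theta:\ \tilde G\ge1/4,\ \ S(\tilde\theta)\le52T\varepsilon\tilde G,\ \ J(\tilde\theta)\le\kappa+6\varepsilon\}.$$

Moreover $Q(\tilde\theta)-Q(\theta)\le180T\varepsilon^2\tilde G$ on $\mathcal E$. By (9) again, any regular move *starting* from $\tilde\theta\in B$ raises $Q$ by at most $180T\varepsilon^2\tilde G$. Set

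$$m=L(\tilde\theta,\sigma)\,e^{-90T\varepsilon^2\tilde G/s}\,1\{\omega\in\Omega,\ \tilde\theta\in B\}.$$

The first condition in (6) then follows from (8). On $\mathcal E$ we have $L(\theta,\sigma)\le e^{180T\varepsilon^2\tilde G/s}m$. By (11) and $\tilde G\ge1/4$, the second condition holds with $p=e^{-T\varepsilon^2}$. Lemma 1 gives $E\mu_D(A)\le4\eta+4e^{-T\varepsilon^2}$, which implies (7). □

## 4. A bound on contraction rates for large *n* and *T*

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $s>0$. There is $c>0$, depending only on $s$, $c_0$ and $\gamma$, such that*

$$E\,\mu_D\big\{\sigma^2\ge s,\ \ R(\theta)\le c\,(n^{-1/2}+T^{-1/3})\big\}\to0$$

*for every sequence of priors. The priors may depend on $(X,y)$, but not on $D$.*

In particular, the conclusion holds with $D=I$ for every symmetric prior, however its hyperparameters are chosen from the data.

**Proof.** Put $\varepsilon=(c_1\|\gamma\|^2/(4T))^{1/3}$. In view of (3), it suffices to treat the set where $\sigma^2\ge s$ and $R(\theta)\le\sqrt{c_0}\,\varepsilon$. By (2), this set is contained in $\Omega$.

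Condition on $(X,f,u)$. By Assumption 2 we may suppose that $\Delta\le\varepsilon/2$ and $\Delta^2T\varepsilon\to0$. The norm conditions of Section 3 then hold for large $T$.

We first bound $J$. Each entry of $E[X_t(y_{t+h}-X_t'\theta)]$ is at most $R(\theta)$ in absolute value. With $N=X'X/T-EX_tX_t'$, this gives

$$J(\theta)\le R(\theta)+2\Delta+\|N\theta\|_\infty .$$

By Lemma 2, after discarding a set of vanishing expected posterior mass,

$$J(\theta)\le\kappa:=2\varepsilon+C_1\Delta\varepsilon\sqrt T .$$

For this $\kappa$ the right side of (7) tends to zero.

We next bound $S$. With $e=X\theta-f$,

$$(y-X\theta)'X\theta=(u-e)'(f+e)\le u'f+(u-f)'e=f'f+(u-f)'X\theta .$$

Write $X'(u-f)/T=-\Lambda\gamma+b$, where $\|b\|_\infty\le2\Delta$. Since $\|\gamma\|\le1$,

$$S(\theta)/T\le\big(\gamma'(\gamma-\Lambda'\theta)+\Delta+b'\theta\big)_+\le2\varepsilon+(b'\theta)_+ .$$

There are two cases.

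- If $b'\theta\le\varepsilon$, then $S(\theta)\le3T\varepsilon$. Take $a=2\Lambda\gamma/\|\gamma\|^2$. For large $T$ we have $a'\theta\ge2(1-\varepsilon/\|\gamma\|)\ge1$. The rows of $\Lambda$ have norm at most one, so $\|a\|_\infty^2T\varepsilon^3\le c_1$.
- If $b'\theta>\varepsilon$, take $a=b/\varepsilon$. Then $a'\theta>1$ and $S(\theta)\le3T\varepsilon\,a'\theta$. Also $\|a\|_\infty^2T\varepsilon^3\le4\Delta^2T\varepsilon\le c_1$ for large $T$.

The remaining set is thus covered by two sets to which Lemma 3 applies. □

Some restriction on $\sigma$ is necessary. Letting $\sigma\to0$ at a given ridge parameter collapses the posterior onto the ridge estimate, but it also declares the target perfectly predictable.

The bound carries over to the forecast made at the end of the sample.

**Corollary 1.** *In Theorem 1, suppose also that Assumption 3 holds and that $\mu_D\{\sigma^2<s\}\to0$ in probability. Let $\mathcal I$ be any interval with posterior probability at least $1/2$ for $X_{T+h}'\theta$, and let $|\mathcal I|$ be its length. Then, for every $\delta>0$,*

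$$\limsup P\{f_{T+h}\in\mathcal I,\ \ |\mathcal I|\le\delta T^{-1/3}\}\le C\delta .$$

**Proof.** Given $(Z,u,D)$, the vector $Z_{T+h}$ is Gaussian with covariance at least $c_0I$. If $R(\theta)>cT^{-1/3}$, the event $|X_{T+h}'\theta-f_{T+h}|\le\delta T^{-1/3}$ therefore has conditional probability at most $C\delta$. By Theorem 1, its expected posterior mass is at most $C\delta+o(1)$. On the event in the statement this mass is at least $1/2$, and Markov's inequality concludes. □

## 5. Rates for the ridge prior

Let $\Pi_\lambda$ be the prior with $\sigma=\sigma_0$ and $\beta\sim N(0,\sigma_0^2I/(T\lambda))$. It is symmetric, so we take $D=I$ and write $\mu$ for the posterior. The posterior mean is the ridge estimator $\hat\beta_\lambda$. We write $E_u$ and $\operatorname{Var}_u$ for moments conditional on $Z$.

We collect some facts that hold under Assumptions 1 and 3. Let $d_1\ge\dots\ge d_T$ be the eigenvalues of $XX'$, and let $f_{(i)}$ be the coordinates of $f$ in a corresponding eigenbasis. At most $\min(n,T)$ eigenvalues are nonzero, so on $\mathcal G$

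$$d_1\le CnT,\qquad d_{r+1}\le\|\xi\|^2\le C(n+T),\qquad\sum_{i>r}d_i\le CnT. \tag{12}$$

Put $M=1+T/n$. The vector $\beta^\circ=\Lambda(\Lambda'\Lambda)^{-1}\gamma$ satisfies, on $\mathcal G$,

$$f=X\beta^\circ-\xi\beta^\circ,\qquad\|\beta^\circ\|^2+R(\beta^\circ)^2\le C/n,\qquad\|\xi\beta^\circ\|^2\le CM. \tag{13}$$

Finally, consider a centred normal prior with $\sigma=\sigma_0$ under which the coordinates of $X\beta$ in the eigenbasis are independent with variances $\sigma_0^2g_i$. Put $w_i=g_i/(1+g_i)$. A direct computation gives

$$
\begin{aligned}
2E_u\operatorname{Reg}&=\sum_i\big[\log(1+g_i)-w_i+(1-w_i)f_{(i)}^2/\sigma_0^2\big],\\
\operatorname{Var}_u\operatorname{Reg}&=\sum_i\big[w_i^2/2+(1-w_i)^2f_{(i)}^2/\sigma_0^2\big].
\end{aligned}\tag{14}
$$

**Proposition 1.** *Let Assumptions 1 and 3 hold and let $\lambda\ge1+n/T$. On $\mathcal G$,*

$$E_uR(\hat\beta_\lambda)^2\le C\Big(\frac1n+\frac1T+\frac{\lambda^2}{n^2}+\frac n{T\lambda^2}\Big), \tag{15}$$

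$$E_u\int R^2\,d\mu\le C\Big(\frac1n+\frac1T+\frac{\lambda^2}{n^2}+\frac n{T\lambda}\Big). \tag{16}$$

*The conditional mean and variance of $\operatorname{Reg}(\Pi_\lambda)$ are both at most*

$$C\Big(\log T+\frac Tn+\frac{T\lambda}n+\frac{n(n+T)}{T\lambda^2}\Big). \tag{17}$$

**Proof.** Put $H=X'X+T\lambda I$ and $\Sigma=\Lambda\Lambda'+\Psi$. On $\mathcal G$,

$$T\|\Lambda'\beta\|^2\le4\|X\beta\|^2+4\|\xi\|^2\|\beta\|^2\le C\beta'H\beta .$$

Hence $\|\Lambda'H^{-1}\Lambda\|\le C/T$ and $\Sigma\le CH/T$. By (13),

$$\hat\beta_\lambda-\beta^\circ=H^{-1}X'u-H^{-1}X'\xi\beta^\circ-T\lambda H^{-1}\beta^\circ .$$

We bound the three terms in the squared norm $x'\Sigma x$. By (12), the first has expectation at most

$$C\operatorname{tr}(\Lambda'H^{-1}\Lambda)+C\sum_i\frac{d_i}{(d_i+T\lambda)^2}\le C\Big(\frac1T+\frac n{T\lambda^2}\Big).$$

The second contributes at most $C\|\xi\beta^\circ\|^2/T\le CM/T$. The third has Euclidean norm at most $\|\beta^\circ\|$, and

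$$\|T\lambda\Lambda'H^{-1}\beta^\circ\|\le T\lambda\,\|\Lambda'H^{-1}\Lambda\|\,\|(\Lambda'\Lambda)^{-1}\gamma\|\le C\lambda/n .$$

This proves (15). The posterior spread adds $\sigma_0^2\operatorname{tr}(\Sigma H^{-1})\le C/T+Cn/(T\lambda)$, which gives (16).

For the regret, use (14) with $g_i=d_i/(T\lambda)$. The terms involving $f$ are controlled by

$$\sum_i(1-w_i)f_{(i)}^2=\min_\beta\{\|f-X\beta\|^2+T\lambda\|\beta\|^2\}\le C(M+T\lambda/n).$$

Each of the other terms is at most $C(1+\log T)$ for $i\le r$, and at most $g_i^2$ for $i>r$. By (12), $\sum_{i>r}g_i^2\le Cn(n+T)/(T\lambda^2)$. □

With $\lambda=1+n/\sqrt T$, (15) gives the PC rate for the point forecast, in agreement with De Mol et al. (2024). With $\lambda=1+nT^{-1/3}$, (16) matches Theorem 1. Under Assumptions 1–3, the best contraction rate over all priors is therefore exactly $n^{-1/2}+T^{-1/3}$. It equals the PC rate if and only if $n=O(T^{2/3})$.

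## 6. Marginal likelihood and the choice of the prior

Throughout this section Assumptions 1 and 3 hold, $n/\sqrt T\to\infty$ and $n=O(T)$. Put

$$K_*=(T^2/n)^{1/3},\qquad\lambda_*=(n^2/T)^{1/3}.$$

Then $cT^{1/3}\le K_*=o(\sqrt T)$ and $\lambda_*\to\infty$. For $\lambda\in[\lambda_*,2\lambda_*]$ the bound (17) is $O(K_*)$. We show that no fixed prior does better.

**Lemma 4.** *For every $\beta$ and every $\varepsilon\le\|\gamma\|/2$,*

$$P\{R(D\beta)\le\varepsilon\}\le\exp\big(-c_0\|\gamma\|^2/(8\varepsilon^2)\big).$$

**Proof.** The event requires $\|\beta\|^2\le\varepsilon^2/c_0$ and $(\Lambda\gamma)'D\beta\ge\|\gamma\|^2/2$. Apply Hoeffding's inequality with $\|\Lambda\gamma\|_\infty\le\|\gamma\|$. □

**Theorem 2.** *There is $c>0$ such that $P\{\operatorname{Reg}(\Pi)\le cK_*\}\to0$ for every sequence of fixed priors.*

**Proof.** Put $\varepsilon=K_*^{-1/2}$, so that $T^2\varepsilon^4/n=K_*$ and, for large $T$, $T\varepsilon^2\ge K_*$. Let $v=y-f$, $\Gamma=EZZ'$ and $c_2=c_0^4/256$. Consider the event

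$$\mathcal A=\{\sigma_0^2T/2\le\|v\|^2\le2\sigma_0^2T,\ \ \|Z'v\|^2-v'\Gamma v\le c_2T^2\varepsilon^2\}.$$

Under the true law $v=u$. Given $u$, the vector $Z'u$ is centred Gaussian, with covariance at most $\|u\|^2I/c_0$ and trace $u'\Gamma u$. When $\|u\|^2\le2\sigma_0^2T$, the conditional variance of $\|Z'u\|^2$ is thus at most $CnT^2=o(T^4\varepsilon^4)$. Hence $P(\mathcal A)\to1$.

Now let $P_{\theta,\sigma}$ be the law under which $y\mid Z\sim N(X\theta,\sigma^2I)$. We claim that

$$P_{\theta,\sigma}(\mathcal A)\le Ce^{-cK_*}\quad\text{whenever }R(\theta)>\varepsilon. \tag{18}$$

Write $\alpha=\alpha(\theta)$ and $\tau^2=\|\alpha\|^2+\sigma^2$. By (4), $v$ is $Z\alpha$ plus independent noise, and $\operatorname{Cov}(v)$ has eigenvalues in $[c_0\tau^2,\tau^2/c_0]$. If $\tau^2>4\sigma_0^2$, then (18) follows from (5).

Otherwise, condition on a value of $v$ that satisfies the first requirement of $\mathcal A$. The vector $Y=Z'v$ is then Gaussian, with some mean $m$ and covariance $V\le CTI$. The matrices $\operatorname{Cov}(Z\alpha)$ and $\operatorname{Cov}(v)$ commute, so

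$$\alpha'm=v'\operatorname{Cov}(Z\alpha)\operatorname{Cov}(v)^{-1}v\ge c_0^2\|\alpha\|^2\|v\|^2/\tau^2\ge c_0^2\|\alpha\|^2T/8 .$$

It follows that $\|m\|^2\ge4c_2T^2\varepsilon^2$.

Let $Z^j$ be the $j$th column of $Z$. The matrix $\operatorname{Cov}(v,Z^j)$ is Toeplitz, with symbol the cross-spectrum of $\alpha'Z_t$ and $Z_{jt}$. At each frequency, the squared moduli of these symbols sum over $j$ to at most $\|\alpha\|^2/c_0^2$. Parseval's identity therefore gives

$$\operatorname{tr}V=v'\Gamma v-\sum_j\|\operatorname{Cov}(v)^{-1/2}\operatorname{Cov}(v,Z^j)\,v\|^2\ge v'\Gamma v-CT .$$

For large $T$, the event $\mathcal A$ thus requires $\|Y\|^2$ to fall below its conditional mean by at least $\|m\|^2/2$. Diagonalizing $V$ gives, for $z\ge0$,

$$\log E\exp\big(-z(\|Y\|^2-E\|Y\|^2)\big)\le z^2(\operatorname{tr}V^2+2m'Vm).$$

The conditional probability of $\mathcal A$ is consequently at most

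$$\exp\Big(-c\min\Big\{\frac{\|m\|^4}{nT^2},\frac{\|m\|^2}T\Big\}\Big)\le e^{-cK_*},$$

which proves (18).

By a change of measure, (18) and Lemma 4,

$$E\big[1_{\mathcal A}e^{-\operatorname{Reg}(\Pi)}\big]=E\int P_{D\beta,\sigma}(\mathcal A)\,\Pi(d\omega)\le Ce^{-cK_*}.$$

Markov's inequality completes the proof. □

This loss is not inherent in real-time forecasting. Suppose that $h=1$ and that the $Z_t$ are independent. Issue normal forecasts with variance $\sigma_0^2$, centred at zero during the first $\lceil\log T\rceil$ periods. Afterwards, centre them at the ridge forecast computed from the $t$ available observations with $\lambda=1+n/\sqrt t$. The events $\mathcal G$ for these sample sizes hold simultaneously with probability tending to one. Summing (15) shows that the cumulated loss in log score is $O_p(T/n+\log T)=o_p(K_*)$. By Theorem 2, no Bayesian regression that keeps one prior throughout can match this rule.

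The next result shows that a small regret has a price.

**Theorem 3.** *Let $K\to\infty$ with $K=o(\sqrt T)$. Let $\hat\Pi$ be chosen, by any rule, from a list of at most $e^K$ fixed priors. Let $\mu$ be its posterior and $\bar\theta$ the posterior mean of $\theta$, assumed to exist. With probability tending to one, the inequality $\operatorname{Reg}(\hat\Pi)\le K$ implies*

$$\mu\{R(\theta)\le cK^{-1/2}\}\le e^{-K}\qquad\text{and}\qquad R(\bar\theta)\ge\frac cK\sqrt{\frac Tn}. \tag{19}$$

**Proof.** Put $\varepsilon^2=c_0\|\gamma\|^2/(40K)$ and

$$\mathcal N=\{R(\theta)\le\varepsilon\}\cup\{\|Z\alpha(\theta)\|^2<T\varepsilon^2/2\}.$$

This set does not depend on $u$, and $\ell$ has mean one given $(Z,D)$. By Lemma 4 and (5), each prior on the list satisfies

$$E\int_{\mathcal N}\ell\,d\Pi\le e^{-5K}+2e^{-cT}.$$

With probability tending to one, all these integrals are therefore at most $e^{-2K}$. If $\operatorname{Reg}(\hat\Pi)\le K$, then $\mu(\mathcal N)\le e^{-K}$. This proves the first claim and gives

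$$\int\|Z\alpha(\theta)\|^2\,d\mu\ge cT/K. \tag{20}$$

Next, maximizing over $\sigma$ gives $\ell(\theta,\sigma)\le e^W(\|u\|^2/Q(\theta))^{T/2}$, where

$$W=\frac T2(q-1-\log q),\qquad q=\frac{\|u\|^2}{T\sigma_0^2}.$$

Since $W=O_p(1)$, we may suppose that $W\le K$ and $q\le2$. Then $\operatorname{Reg}(\hat\Pi)\le K$ implies

$$\mu\{Q>x\|u\|^2\}\le e^{2K}x^{-T/2}\quad\text{for all }x>0.$$

Integrating this tail bound,

$$\int Q\,d\mu\le\|u\|^2e^{4K/T}\frac T{T-2}\le\|u\|^2+CK. \tag{21}$$

We have $Q(\theta)=\|u\|^2-2u'Z\alpha(\theta)+\|Z\alpha(\theta)\|^2$, and $\alpha$ is affine. Since $K^2=o(T)$, (20) and (21) yield

$$u'Z\alpha(\bar\theta)\ge cT/K .$$

The moment bounds in the proof of Theorem 2 give $\|Z'u\|^2\le CnT$ with probability tending to one. The Cauchy–Schwarz inequality and (4) give the second claim. □

Both bounds in (19) are sharp when $K_*\le K=o(\sqrt T)$. Indeed, by Proposition 1 the ridge prior with $\lambda=nK/T$ has regret $O_p(K)$ and attains both orders.

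Theorem 3 also shows that any fixed prior whose posterior mean attains the PC rate has regret exceeding every $K=o(\sqrt T)$, with probability tending to one. The marginal likelihood thus rejects every such prior in favour of $\Pi_{\lambda_*}$, whose point forecasts are worse.

To state the consequence for tuning, call a fixed prior *rich* if it dominates $e^{-K_*}$ times some mixture of the priors $\beta\sim N(0,\sigma^2I/(T\lambda))$ over

$$\lambda\in[\lambda_*,2\lambda_*],\qquad\sigma^2\in[\sigma_0^2,(1+1/T)\sigma_0^2].$$

Weights that are polynomially small in $T$ suffice. The conjugate prior with a given inverse-gamma law for $\sigma^2$ is rich for $\lambda\in[\lambda_*,2\lambda_*]$. So is its hierarchical version with a given gamma or half-Cauchy law for the scale $(T\lambda)^{-1/2}$, and so is any model average that gives constant weight to one of these.

**Corollary 2.** *Let $\hat\Pi$ maximize the marginal likelihood over a list of at most $e^{K_*}$ fixed priors, at least one of which is rich. The list may consist of a single hierarchical prior. With the notation of Theorem 3, and with probability tending to one,*

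$$R(\bar\theta)\ge c\,(nT)^{-1/6},\qquad\mu\{R(\theta)\le c\,(n/T^2)^{1/6}\}\le e^{-K_*}.$$

**Proof.** Raising $\sigma^2$ from $\sigma_0^2$ by a factor of at most $1+1/T$, at a given $\lambda$, lowers the log marginal likelihood by at most $1/2$. By Jensen's inequality, a rich prior therefore has regret at most

$$K_*+\frac12+\int\operatorname{Reg}(\Pi_\lambda)\,\pi(d\lambda)$$

for some probability measure $\pi$ on $[\lambda_*,2\lambda_*]$. On $\mathcal G$ the integral has conditional mean and variance $O(K_*)$, by Proposition 1. Hence $\operatorname{Reg}(\hat\Pi)\le CK_*$ with probability tending to one. Apply Theorem 3 with $K=CK_*$. □

The rate $(nT)^{-1/6}$ is slower than the PC rate by a factor of order $(n^2/T)^{1/6}$, which diverges. Adding sparse or heavy-tailed priors to the list cannot repair this.

## 7. Comparison with Principal Component Regression

The priors considered so far do not respond to the signs of the correlations among the predictors. PC regression does, and this feature can be built into a normal prior without choosing a number of factors. We write $X$ for the observed design and consider

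$$\sigma=\sigma_0,\qquad\beta\sim N\Big(0,\ \frac{\sigma_0^2}{n^2}\,\frac{X'X}T\Big). \tag{22}$$

This is a powered correlation prior in the sense of Krishna et al. (2009). Projecting it on the first $k$ principal directions gives a Bayesian PC regression.

**Proposition 2.** *Let Assumptions 1 and 3 hold and let $n\ge\sqrt T$. For the prior (22), and for its projection on the first $k\ge r$ principal directions,*

$$\int R^2\,d\mu=O_p\Big(\frac1n+\frac1T\Big),\qquad\operatorname{Reg}=O_p\Big(\frac Tn+\log T\Big).$$

**Proof.** We work on $\mathcal G$. Here $g_i=d_i^2/(n^2T)$, except that $g_i=0$ for discarded directions. For $i\le r$ and large $n,T$, Weyl's inequality gives $d_i\ge cnT$, so $cT\le g_i\le CT$. By (12) and (13),

$$\sum_{i>r}f_{(i)}^2\le4\|\xi\|^2\|\beta^\circ\|^2\le CM,\qquad\sum_{i>r}g_i\le CM,$$

$$\sum_{i>r}\frac{g_i}{d_i}\le\frac Cn,\qquad\max_{i>r}\frac{g_i}{d_i}\le\frac{CM}{nT},$$

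where ratios with $d_i=0$ are set to zero. Since $\|f\|^2\le2T$, we have $\sum_i(1-w_i)f_{(i)}^2\le CM$. The bound on the regret follows from (14).

For the posterior, the same estimates and $M^2\le4T$ give

$$E_u\int\|X\beta-f\|^2d\mu\le\sum_i\big[(1-w_i)f_{(i)}^2+2\sigma_0^2w_i\big]\le CM,$$

$$E_u\int\|\beta\|^2d\mu\le\sum_i\frac{w_i}{d_i}\big(f_{(i)}^2+2\sigma_0^2\big)\le\frac Cn .$$

Finally, $F(\Lambda'\beta-\gamma)=X\beta-f-\xi\beta$, so on $\mathcal G$

$$R(\beta)^2\le C\|X\beta-f\|^2/T+C(1+n/T)\|\beta\|^2 .$$

Combining the last three displays proves the claim. □

The table summarizes the results under Assumptions 1 and 3 when $n$ is proportional to $T$. The first row gives lower bounds. The other rows give attained rates.

| Prior | Error of posterior mean | Posterior contraction | Regret |
|---|---|---|---|
| Any fixed prior (lower bound) | $T^{-1/2}$ | $T^{-1/3}$ | $T^{1/3}$ |
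| Ridge, $\lambda=T^{2/3}$ | $T^{-1/3}$ | $T^{-1/3}$ | $T^{2/3}$ |
| Ridge, $\lambda=T^{1/2}$ | $T^{-1/2}$ | $T^{-1/4}$ | $T^{1/2}$ |
| Ridge, $\lambda=T^{1/3}$ | $T^{-1/3}$ | $T^{-1/6}$ | $T^{1/3}$ |
| Bayesian PC, or prior (22) | $T^{-1/2}$ | $T^{-1/2}$ | $\log T$ |

## 8. Conclusions

A suitably tuned ridge estimator has the PC rate, but this equivalence does not extend to Bayesian regression as a whole. In the Gaussian factor model, a prior that ignores the comovement of the predictors has a posterior that contracts too slowly once $n\gg T^{2/3}$. For $\sqrt T\ll n=O(T)$ it also loses too much in log score, and tuning it by marginal likelihood as in Corollary 2 slows down the point forecast itself. Each bound is attained by a normal prior, so changing the shape of the prior cannot improve the rates. Letting its covariance follow that of the predictors does.

Theorem 1 needs no distributional assumption on the data. The results on marginal likelihood and the matching upper bounds use Gaussian predictors and independent errors. We have not treated their extension to overlapping forecast errors, or to vector autoregressions whose priors pool information across equations.

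## References

Bai, J., Ng, S., 2006. Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. Econometrica 74, 1133–1150.

Boot, T., Keijsers, B., 2025. Diffusion index forecasts under weaker loadings: PCA, ridge regression, and random projections. arXiv:2506.09575.

Bunea, F., Strimas-Mackey, S., Wegkamp, M., 2022. Interpolating predictors in high-dimensional factor regression. Journal of Machine Learning Research 23 (10), 1–60.

Carriero, A., Huber, F., Pettenuzzo, D., 2026. Double descent and benign overfitting in macroeconomic forecasting. arXiv:2605.15358.

Castillo, I., 2008. Lower bounds for posterior rates with Gaussian process priors. Electronic Journal of Statistics 2, 1281–1299.

Castillo, I., Schmidt-Hieber, J., van der Vaart, A.W., 2015. Bayesian linear regression with sparse priors. Annals of Statistics 43, 1986–2018.

De Mol, C., Giannone, D., Reichlin, L., 2008. Forecasting using a large number of predictors: Is Bayesian shrinkage a valid alternative to principal components? Journal of Econometrics 146, 318–328.

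De Mol, C., Giannone, D., Reichlin, L., 2024. The asymptotic equivalence of ridge and principal component regression with many predictors. Econometrics and Statistics. doi:10.1016/j.ecosta.2024.02.005.

Freedman, D., 1999. On the Bernstein–von Mises theorem with infinite-dimensional parameters. Annals of Statistics 27, 1119–1141.

Ghosal, S., Ghosh, J.K., van der Vaart, A.W., 2000. Convergence rates of posterior distributions. Annals of Statistics 28, 500–531.

Giannone, D., Lenza, M., Primiceri, G.E., 2015. Prior selection for vector autoregressions. Review of Economics and Statistics 97, 436–451.

Giannone, D., Lenza, M., Primiceri, G.E., 2021. Economic predictions with big data: The illusion of sparsity. Econometrica 89, 2409–2437.

Hahn, P.R., Carvalho, C.M., Mukherjee, S., 2013. Partial factor modeling: Predictor-dependent shrinkage for linear regression. Journal of the American Statistical Association 108, 999–1008.

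He, Y., 2023. Ridge regression under dense factor augmented models. Journal of the American Statistical Association, published online.

Ingster, Y.I., Tsybakov, A.B., Verzelen, N., 2010. Detection boundary in sparse regression. Electronic Journal of Statistics 4, 1476–1526.

Krishna, A., Bondell, H.D., Ghosh, S.K., 2009. Bayesian variable selection using an adaptive powered correlation prior. Journal of Statistical Planning and Inference 139, 2665–2674.

Robins, J.M., Ritov, Y., 1997. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. Statistics in Medicine 16, 285–319.

Stein, C., 1986. Approximate Computation of Expectations. Institute of Mathematical Statistics.

Stock, J.H., Watson, M.W., 2002. Forecasting using principal components from a large number of predictors. Journal of the American Statistical Association 97, 1167–1179.

Szabó, B.T., van der Vaart, A.W., van Zanten, J.H., 2013. Empirical Bayes scaling of Gaussian priors in the white noise model. Electronic Journal of Statistics 7, 991–1018.

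van Erven, T., Grünwald, P., de Rooij, S., 2012. Catching up faster by switching sooner: A predictive approach to adaptive estimation with an application to the AIC–BIC dilemma. Journal of the Royal Statistical Society B 74, 361–417.

Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press.

Wahba, G., 1985. A comparison of GCV and GML for choosing the smoothing parameter in the generalized spline smoothing problem. Annals of Statistics 13, 1378–1402.

West, M., 2003. Bayesian factor regression models in the "large p, small n" paradigm. In: Bayesian Statistics 7. Oxford University Press.
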